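# Globally optimal quantum information bottleneck training for thermal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that trains a quantum neural network to within $\epsilon$ of the global optimum of the quantum information bottleneck (QIB) objective, when the input and the label are jointly in a Gibbs state $e^{-H}/Z$. It uses copies of the state and an $n$-qubit block-encoding of $H$ with normalization $\Lambda$. For bottleneck dimension $d$ and label dimension $m$ it takes time $\mathrm{poly}(n,\Lambda)\exp(\mathrm{poly}(dm/\epsilon))$, which is polynomial in $n$ and $\Lambda$ when $d,m,\epsilon$ are fixed. The optimum ranges over all channels with $d$-dimensional output, whatever their circuit complexity. In the same model we estimate the objective of any given circuit, and its derivatives with respect to Pauli rotation angles, in time polynomial in $n,\Lambda,d,m,1/\epsilon$ and the circuit size. No assumption is made on the rank or spectrum of any reduced state. For bounded-degree local Hamiltonians with known terms at constant temperature, copies of the state alone suffice. Lower bounds show that, for estimation in general, neither the access to $H$ nor the polynomial dependence on $d$ can be removed.

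## I. Introduction

The information bottleneck [1] seeks a representation that remembers little about an input and much about its label. Its quantum version was developed in [2–4]. Çatlı and Wiebe [5] proposed it as a loss function for quantum neural networks and looked for conditions under which training takes polynomial time. Their algorithms for the objective and its gradient have cost polynomial in $1/\lambda$, where $\lambda$ is the least non-zero eigenvalue of the states involved. Training is then efficient if $1/\lambda$ is polynomial and gradient descent needs only polynomially many steps.

Both conditions are serious. A state of rank $r$ has $\lambda\le 1/r$, so the first excludes all data of extensive entropy. General entropy estimators still pay polynomially in the rank, the dimension or $1/\lambda$ [6], and a polynomial dependence on dimension is necessary when only copies are available [7]. As for the second condition, the objective is not convex, and gradient methods can meet barren plateaus [8]. Even the classical bottleneck problem is NP-hard [9], and the known iterations of Blahut–Arimoto type [2, 3, 10] work with explicit, exponentially large matrices. It is not clear that a nearly optimal encoder should have a small circuit at all.

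We remove both conditions for thermal data. Suppose that the joint state of input and label is $e^{-H}/Z$, and that we have copies of it and a block-encoding of $H$ with normalization $\Lambda$. The partition function $Z$ is unknown. Write $d$ and $m$ for the dimensions of the bottleneck and the label. We prove the following.

1. The objective of any circuit, and its derivatives in Pauli rotation angles, can be estimated in time polynomial in all parameters, including $d$ and $m$ (Theorems 5 and 6). The least eigenvalue of the data may be exponentially small in both $n$ and $\Lambda$.
2. Every encoder with $d$-dimensional output is matched by a member of an explicit family of circuits (Theorem 11). That member has nearly the same joint state with the label and remembers at most $\epsilon$ more about the input. Its size is $\mathrm{poly}(n,\Lambda)$ for fixed $d,m,\epsilon$.
3. For fixed $d,m,\epsilon$, an $\epsilon$-optimal encoder can therefore be found in time $\mathrm{poly}(n,\Lambda)$ (Corollary 12). The dependence on $d,m$ and $1/\epsilon$ is exponential, and we make no claim that the procedure is practical.

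Access to both a Gibbs state and its Hamiltonian has been used to estimate many observables at once [11]. It is the quantum counterpart of having both samples and probability queries [12]. Classically, summing out a small variable from $e^{-H}$ is trivial. Quantumly one must handle $\log\mathrm{Tr}_Y e^{-H}$, which is also where an inverse eigenvalue enters the training of Boltzmann machines with hidden units [13]. Chen and Rouzé [14] recover small regions of Gibbs states by using locality, but a deep network destroys locality. Our main tool is a clipping inequality that does not need it.

The training algorithm borrows several ideas. The principle that a short output of an arbitrary map can be simulated at low complexity comes from [16], and from [17] for classical inputs with quantum outputs. Our iteration is a form of matrix multiplicative weights [18], and our energy windows use the shifting technique of [19]. One subroutine follows the plan of the Petz map algorithm of [15], with clipping in place of matrix inversion. The new difficulty is that the input is quantum. Being a channel is then an operator constraint of exponential size, imposed relative to an exponentially ill-conditioned state.

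Section II sets up the model. Sections III and IV treat the objective and its gradient, and Section V treats global optimization. Section VI gives lower bounds and Section VII concludes. Two proofs are deferred to the appendices.

## II. Information Bottlenecks for Thermal Data

Logarithms are natural, registers consist of qubits, and identity factors are suppressed. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The notation $\widetilde O$ hides factors polylogarithmic in the parameters and in the inverse errors.

### A. The objective and the access model

**Definition 1 (QIB objective [3, 5]).** Let $\rho$ be a state of a label $Y$ and an input $X$, and let $R$ purify $\rho_X$. A channel $\Phi:X\to W$ produces states $\rho^\Phi_{WR}$ and $\rho^\Phi_{WY}$. For $\beta\in[0,1]$, set
$$\mathcal L_\beta[\Phi]=\beta I(R;W)_\Phi-(1-\beta)I(W;Y)_\Phi .$$
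We write $d=\dim W\ge2$ and $m=\dim Y$. The register $W$ is called $\widetilde X$ in [5].

An *$\alpha$-encoding* of a possibly rectangular operator $A$ is a unitary that has $A/\alpha$ as the block selected by ancillas in the state $|0\rangle$.

**Definition 2 (Thermal access).** We have thermal access to $\rho=e^{-H}/Z$ if we receive copies of $\rho$ and can query a $\Lambda$-encoding of $H$, its inverse and their controlled versions. Here $\Lambda\ge1$, and $n$ is the number of qubits on which the encoding acts. *Time* counts copies, queries, gates and classical operations.

For a local Hamiltonian at polynomially bounded inverse temperature, with $Y$ a few of the spins, we have $\Lambda=\mathrm{poly}(n)$. The same holds after any known unitary circuit has been applied. Classically labelled Gibbs states are also covered if the class priors and free-energy differences are known, since these form part of $H$.

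We use four facts from quantum singular value transformation [20].

- **(E1)** Encodings can be added and multiplied. Their normalizations add and multiply.
- **(E2)** Let $A$ be Hermitian with an $\alpha$-encoding, and let $P$ be a real polynomial of degree $D$ with $|P|\le b$ on $[-\alpha,\alpha]$. Then $O(D)$ uses give a $2b$-encoding of $P(A)$.
- **(E3)** If $A$ has an $\alpha$-encoding and $\|A\|\le a\le\alpha$, then $\widetilde O(\alpha/a)$ uses give a $2a$-encoding of $A$.
- **(E4)** Let $r$ be odd and $1/\alpha=\sin(\pi/2r)$. Then $r$ uses of an $\alpha$-encoding of $A$ give a $1$-encoding of the singular value transform of $A/\alpha$ by $\sin(r\arcsin x)$. If $A$ is an isometry, this implements $A$.

The circuits in (E2) and (E3) reach error $\delta$ and are computable in time polynomial in their length and $\log(1/\delta)$. An error $\delta$ in a normalized input changes a bounded transform of degree $D$ by $O(D\sqrt\delta)$. We restore Hermiticity of approximate encodings by (E1).

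In (E2), a function that is bounded and analytic in the strip $|\mathrm{Im}\,z|<\theta$ needs degree $\widetilde O(1+\alpha/\theta)$, by Bernstein's theorem. A function with Lipschitz constant $c$ needs degree $O(c\alpha/\delta)$, by Jackson's theorem.

### B. Conditional states

As in [5], we describe channels by conditional states [21]. For $\Phi:X\to W$ and a state $\sigma$ on $X$, put
$$C_\Phi=\sum_{a,b}|a\rangle\langle b|\otimes\Phi^\dagger(|a\rangle\langle b|),\qquad C\star\sigma=\sigma^{1/2}C\sigma^{1/2}.$$
Channels correspond bijectively to operators $C\ge0$ on $WX$ with $\mathrm{Tr}_WC=1$. Use the purification $\sum_i\rho_X^{1/2}|i\rangle|i\rangle$. From $\mathrm{Tr}_W(F^TC_\Phi)=\Phi^\dagger(F)$ we obtain, for any channel $\Psi:X\to Y$ and up to the order of the factors,
$$\rho^\Phi_{WR}=(C_\Phi\star\rho_X)^T,\qquad(\mathrm{id}_Y\otimes\Phi)(C_\Psi\star\sigma)=\big[(\mathrm{id}_W\otimes\Psi)(C_\Phi\star\sigma)\big]^T. \tag{1}$$
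Since $\|C^{1/2}F\|_2=\|F\|_2$ for $F$ acting on $X$, the Cauchy–Schwarz and Powers–Størmer inequalities give
$$\|C\star\sigma-C\star\sigma'\|_1\le2\|\sigma^{1/2}-\sigma'^{1/2}\|_2\le2\|\sigma-\sigma'\|_1^{1/2}. \tag{2}$$

For an operator $F$ on $WX$, define the map $F^\flat:X\to WXW'$ by
$$F^\flat=\sum_aF(|a\rangle\otimes1)\otimes|a\rangle_{W'}.$$
Then $(F_1^\flat)^\dagger F_2^\flat=\mathrm{Tr}_W(F_1^\dagger F_2)$, and an $\alpha$-encoding of $F$ gives a $\sqrt d\,\alpha$-encoding of $F^\flat$. If $F^\dagger F=C_\Phi$, then $F^\flat$ is a Stinespring isometry of $\Phi$ with output $W'$.

Finally, if two states on $WB$ are $\delta$-close in trace norm, their values of $S(W)$ and of $S(W|B)$ differ by $O(\sqrt\delta\log d)$, whatever the size of $B$ [22]. We refer to this as *continuity*.

## III. Direct Computation of the QIB Objective

Let $\mathcal N$ be a circuit that appends ancillas, applies a unitary and discards a register of dimension $k$. It has Kraus operators $N_1,\dots,N_k$. We want the logarithm of
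$$\Omega=\mathcal N(e^{-H}),\qquad \mathrm{Tr}\,\Omega=Z .$$

An approximation in operator norm is too much to ask. Add two qubit operators with eigenvalues $1$ and $e^{-\Lambda}$ whose eigenbases differ by a small angle $\theta$. The least eigenvalue of the sum is of order $\theta^2+e^{-\Lambda}$, so an exponentially small change of $H$ can change $\log\Omega$ by a constant multiple of $\Lambda$. We therefore weight the error by $\Omega$.

The logarithm is an integral of the resolvents $(1+e^s\Omega)^{-1}$. At each scale $s$ we clip $e^{s-H}$ at a height $M$ *before* applying $\mathcal N$. Define
$$G_s=e^{s-H},\qquad \widehat G_s=\frac{G_s}{1+G_s/M},$$
$$A_s=1+\mathcal N(\widehat G_s),\qquad B_s=1+e^s\Omega,\qquad\Delta_s=A_s^{-1}-B_s^{-1}.$$
The operator $A_s$ has condition number at most $1+kM$. The next lemma bounds the price of clipping, with no dependence on the size of the system.

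**Lemma 3 (Clipping).** For all real $s$ and all $M>0$ we have $0\le\Delta_s\le A_s^{-1}\le1$ and
$$e^{-s}\,\mathrm{Tr}\,\Delta_s+\mathrm{Tr}(\Omega\Delta_s)=e^{-s}\,\mathrm{Tr}\big[(B_s-A_s)A_s^{-1}\big]\le\frac{kZ}{M}.$$

*Proof.* The operator inequalities follow from $1\le A_s\le B_s$. Both sides of the equality are $e^{-s}\mathrm{Tr}(B_s\Delta_s)$.

Since $N_j\widehat G_sN_j^\dagger\le A_s$, the operator $A_s^{-1/2}N_j\widehat G_s^{1/2}$ is a contraction. Moreover $G_s-\widehat G_s=\widehat G_s^{1/2}(G_s/M)\widehat G_s^{1/2}$. Hence
$$\mathrm{Tr}\big[(B_s-A_s)A_s^{-1}\big]=\sum_{j=1}^k\mathrm{Tr}\Big[\frac{G_s}{M}\,\widehat G_s^{1/2}N_j^\dagger A_s^{-1}N_j\widehat G_s^{1/2}\Big]\le\frac{k\,e^sZ}{M}.\qquad\square$$

**Theorem 4.** For $\epsilon\in(0,1)$, let
$$L=\Lambda+\log\frac{16k}{\epsilon^2},\qquad M=\frac{16kL^2}{\epsilon^2},\qquad h=\int_{-L}^LA_s^{-1}\,ds-L. \tag{3}$$
Then $\|h\|\le L$ and, with the logarithm taken on the support of $\Omega$,
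$$\big\|(h+\log\Omega)(\Omega/Z)^{1/2}\big\|_2\le\epsilon. \tag{4}$$
An $O(L)$-encoding of $h$ with error $\delta$ needs $\widetilde O(k\Lambda^2/\epsilon)$ queries to the encoding of $H$. Its time is polynomial in $n,\Lambda,k,1/\epsilon,1/\delta$ and the size of $\mathcal N$.

*Proof.* The norm bound follows from $0\le A_s^{-1}\le1$. Let $h_0$ be defined like $h$, with $B_s$ in place of $A_s$. Lemma 3 gives $\mathrm{Tr}(\Omega\Delta_s^2)\le kZ/M$, so
$$\|(h-h_0)(\Omega/Z)^{1/2}\|_2\le2L\sqrt{k/M}=\epsilon/2 .$$

Integration shows that $h_0=f(\Omega)$, where
$$f(x)=-\log(x+e^{-L})+\log(1+e^{-L}x). \tag{5}$$
Since $\log(1+y)\le\sqrt y$, for $x>0$ we have
$$|f(x)+\log x|\le\sqrt{e^{-L}/x}+\sqrt{e^{-L}x}.$$
The space on which $H$ acts has dimension at most $e^\Lambda Z$, so $\mathrm{rank}\,\Omega\le ke^\Lambda Z$. Also $\|\Omega\|\le ke^\Lambda$. Each square root therefore contributes at most $\sqrt{ke^{\Lambda-L}}=\epsilon/4$ to the weighted norm. This proves (4).

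For the encoding, write $\widehat G_s=MF_s^2$ with $F_s=(1+Me^{H-s})^{-1/2}$. As a function of $H$, this is analytic and bounded by $1$ for $|\mathrm{Im}\,z|<\pi/2$. It thus has an $O(1)$-encoding with $\widetilde O(\Lambda)$ queries. The row operator $Q_s=(N_1F_s,\dots,N_kF_s)$ then has an $O(\sqrt k)$-encoding.

Now $A_s^{-1}=(1+MQ_sQ_s^\dagger)^{-1}$. It is a corner of the operator obtained by applying $(1+Mz^2)^{-1}$ to $\left(\begin{smallmatrix}0&Q_s\\Q_s^\dagger&0\end{smallmatrix}\right)$. That function is bounded by $4/3$ for $|\mathrm{Im}\,z|<1/(2\sqrt M)$, so degree $\widetilde O(\sqrt{kM})=\widetilde O(k\Lambda/\epsilon)$ suffices.

Finally, $s\mapsto A_s^{-1}$ is $kM$-Lipschitz, so the integral is approximated by a Riemann sum with polynomially many terms. These terms share one sequence of queries and differ only in rotation angles. Controlling the angles on $s$ gives the stated encoding. $\square$

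Entropies of very large registers have now become expectation values, up to the unknown constant $\log Z$. This constant cancels in the objective.

**Theorem 5.** Assume thermal access, and let $\Phi$ be given by a circuit with $g$ gates, which may use ancillas. Then $I(R;W)$, $I(W;Y)$ and $\mathcal L_\beta[\Phi]$ can be estimated within $\epsilon$, with probability at least $2/3$, in time $\mathrm{poly}(n,\Lambda,d,m,g,1/\epsilon)$. Apart from any queries inside $\Phi$, the algorithm makes $\widetilde O(dm\Lambda^4/\epsilon^3)$ queries.

*Proof.* Let $E$ consist of all outputs of the circuit other than $W$. The state on $RWE$ is pure, so
$$I(R;W)=S(W)+S(X)-S(E). \tag{6}$$
The state $\rho_X$ arises from $\rho$ by discarding a register of dimension $m$. The state $\rho_E$ arises by discarding $YW$, of dimension $dm$. Theorem 4 gives operators $h_X$ and $h_E$ for these two channels. By (4) and the Cauchy–Schwarz inequality, their expectation values are within $\epsilon$ of $S(X)-\log Z$ and $S(E)-\log Z$.

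Each expectation is estimated by $O(L^2/\epsilon^2)$ Hadamard tests. The entropies $S(W)$, $S(Y)$ and $S(WY)$ follow from tomography of a $dm$-dimensional state. Rescaling $\epsilon$ by a constant finishes the proof. $\square$

## IV. Gradients of the QIB Objective

The bound (4) controls a second moment, and this is what a derivative requires.

**Theorem 6.** In the setting of Theorem 5, let a parameter $\alpha$ enter the circuit through one gate $e^{-i\alpha P}$, where $P$ is a Pauli string. Then $\partial_\alpha\mathcal L_\beta$ exists and can be estimated within $\epsilon$ at the cost stated in Theorem 5.

*Proof.* Let $\varrho(\alpha)$ be the output state on $YWE$. Then $\partial_\alpha\varrho=-i[\widetilde P,\varrho]$, where $\widetilde P$ is $P$ conjugated by the later gates.

For any register $Q$, the eigenvalues of $\varrho_Q$ can be chosen analytic in $\alpha$ by Rellich's theorem. They are non-negative, so a vanishing eigenvalue vanishes to second order. Thus $S(Q)$ is differentiable and $\partial_\alpha S(Q)=-\mathrm{Tr}(\partial_\alpha\varrho\,\log\varrho_Q)$, where the logarithm is set to zero on the kernel.

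Suppose that a Hermitian operator $g_Q$ and a constant $c$ satisfy $\|(g_Q+\log\varrho_Q+c)\varrho_Q^{1/2}\|_2\le\epsilon$. The Cauchy–Schwarz inequality, applied to the two terms of the commutator, gives
$$|\partial_\alpha S(Q)-\mathrm{Tr}(g_Q\,\partial_\alpha\varrho)|\le2\epsilon .$$

For $Q=E$, take $g_E=h_E$ and $c=\log Z$. For $Q=W$ and $Q=WY$, put $\eta=\epsilon^2/(4dm)$. Use tomography to find a state $\widehat\varrho_Q$ within $\eta\epsilon/2$ of $\varrho_Q$ in operator norm, and take $g_Q=-\log(\widehat\varrho_Q+\eta)$ and $c=0$. The logarithm is operator Lipschitz with constant $1/\eta$ on $[\eta,\infty)$, so the tomography error contributes at most $\epsilon/2$. The shift by $\eta$ contributes at most $\sqrt{dm\,\eta}=\epsilon/2$.

The entropies $S(X)$ and $S(Y)$ do not depend on $\alpha$. By (6), $\partial_\alpha\mathcal L_\beta$ is within $4\epsilon$ of the expectation in $\varrho$ of
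$$i\big[\widetilde P,\ \beta(g_W-g_E)-(1-\beta)(g_W-g_{WY})\big].$$
This observable has an $\widetilde O(\Lambda)$-encoding, and we estimate it by Hadamard tests as before. $\square$

## V. Global Optimization of the QIB Objective

We now construct a network whose parameter is a single Hermitian matrix $\Gamma$ on $WY$, together with two discrete settings. We then show that it competes with every channel.

### A. Reduction to a convex problem

The first step replaces the data by an input state with an accessible logarithm and a circuit that generates the label.

**Lemma 7.** Let $\gamma\in(0,1)$. Let $h$ be the operator of Theorem 4 for $\mathcal N=\mathrm{Tr}_Y$ at accuracy $\gamma^4/4$, and put $\sigma=e^{-h}/\mathrm{Tr}\,e^{-h}$. Then $\|\sigma-\rho_X\|_1\le\gamma^2$. Moreover, one can construct a query circuit $\Psi:X\to Y$ of size $\mathrm{poly}(n,\Lambda,m,1/\gamma)$ such that $\|C_\Psi\star\sigma-\rho\|_1\le3\gamma$.

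The proof is in Appendix A. Since $\sigma$ is invertible, the map $\Phi\mapsto C_\Phi\star\sigma$ identifies channels with the set
$$\mathcal T=\{\tau\ge0\text{ on }WX:\ \mathrm{Tr}_W\tau=\sigma\}.$$
For a Hermitian operator $K$ on $WX$, consider the convex function
$$J_K(\tau)=-S(W|X)_\tau+\mathrm{Tr}(K\tau).$$
Our network will minimize $J_K$ over $\mathcal T$ for $K=(\mathrm{id}_W\otimes\Psi^\dagger)(\Gamma)$. The following iteration does so in a number of steps that is independent of $X$.

**Lemma 8.** Let $\gamma\in(0,1)$ and $\|K\|\le\mu$, where $\mu\ge1+\log d$. Put
$$\kappa=8\mu(\mu/\gamma)^8,\qquad\eta=\frac{\gamma}{32\kappa^2},\qquad T=\Big\lceil\frac{2\log d}{\eta\gamma}\Big\rceil .$$
Starting from $V_0=0$ on $WX$, define
$$\begin{aligned}\tau_t&=d^{-1}\exp(\log\sigma+V_t),\qquad\sigma_t=\mathrm{Tr}_W\tau_t,\\O_t&=(\sigma+\sigma_t)^{-1/2}(\sigma-\sigma_t)(\sigma+\sigma_t)^{-1/2},\\V_{t+1}&=(1-\eta)V_t+\eta(\kappa O_t-K),\\C_t&=\sigma_t^{-1/2}\tau_t\,\sigma_t^{-1/2}.\end{aligned}\tag{7}$$
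Then $\|V_t\|\le2\kappa$ and each $C_t$ is a conditional state. For some $t<T$,
$$J_K(C_t\star\sigma)\le\min_{\mathcal T}J_K+O(\gamma).$$

The proof is in Appendix B.

### B. Energy windows

The iteration (7) inverts exponentially ill-conditioned operators. It also nests them $T$ times, so even a cost per step that is polynomial in $\Lambda$ would put $T$ in the exponent of $\Lambda$. We avoid both problems by making $K$ block diagonal with respect to windows of the spectrum of $h$.

Fix an integer $q\ge2$, and put $\ell=\log(d^2q)$ and $w=3q\ell$. For a shift $u\in\{0,\dots,q-1\}$ and $j\in\mathbb Z$, let
$$a_j=3\ell u+jw,\qquad I_j=[a_j+\ell,\ a_j+w-2\ell].$$
Let $\chi_j$ equal $1$ on $I_j$ and fall linearly to $0$ over a distance $\ell$ on each side. Let $\varphi$ be the continuous $w$-periodic function that equals $x-a_j$ on the support of $\chi_j$ and is linear between consecutive supports. Define
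$$h_u=\varphi(h),\qquad K_u=\sum_j\chi_j(h)\,K\,\chi_j(h).$$

**Lemma 9.** For every $u$ we have $\|h_u\|\le w$ and $\|K_u\|\le\|K\|$, and $h-h_u$ commutes with $K_u$. For some $u$, every $\tau\in\mathcal T$ satisfies
$$|\mathrm{Tr}[(K-K_u)\tau]|\le8\|K\|/\sqrt q .$$

*Proof.* The first claims follow from $0\le\varphi\le w$, from $\sum_j\chi_j^2\le1$, and from $(h-h_u)\chi_j(h)=a_j\chi_j(h)$.

The complements of $\bigcup_jI_j$ for different $u$ are disjoint. Choose $u$ so that the eigenvalues of $h$ in the complement carry $\sigma$-weight at most $1/q$.

Let $y=\tau^{1/2}$, and let $y_{ab}$ be its $d\times d$ blocks in an eigenbasis of $h$ with eigenvalues $e_a$. Blocks for which $e_a$ or $e_b$ lies in the complement have total squared Hilbert–Schmidt norm at most $2/q$.

Every $\tau\in\mathcal T$ obeys $\tau\le d\,(1_W\otimes\sigma)$, as one sees by averaging over the $d^2$ Pauli operators on $W$. Hence $y\sigma^{-1}y\le d$, and
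$$\sum_{a,b}e^{e_b-e_a}\|y_{ab}\|_2^2=\mathrm{Tr}_{WX}(\sigma y\sigma^{-1}y)\le d^2 .$$
Distinct intervals $I_j$ are at least $3\ell$ apart. Blocks that join two of them thus have total squared norm at most $2d^2e^{-3\ell}\le2/q$.

Let $y'$ keep only those blocks whose two eigenvalues lie in the same $I_j$. Then $\|y-y'\|_2\le2/\sqrt q$ and $\|y'\|_2\le1$, so $\|\tau-y'^2\|_1\le4/\sqrt q$. Since $\mathrm{Tr}[(K-K_u)y'^2]=0$, the claim follows. $\square$

**Lemma 10.** Let $h,\sigma,\Psi$ be as in Lemma 7. Let $K=(\mathrm{id}_W\otimes\Psi^\dagger)(\Gamma)$ for an explicit Hermitian $\Gamma$ with $\|\Gamma\|\le\mu$, and run (7) with $K_u$ in place of $K$. Suppose that $\mu$, $q$, $1/\gamma$ and $\log(dm)$ are at most $\mathrm{poly}(p)$. For any $t<T$, one can construct a query circuit of size $\mathrm{poly}(n,\Lambda)\exp(\mathrm{poly}(p))$ that implements the channel with conditional state $C_t$ to diamond-norm error $\gamma$.

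*Proof.* We first remove the large condition number. The positive operator $\Xi=(\mathrm{Tr}\,e^{-h})\,e^{h-h_u}$ acts on $X$ and commutes with $\sigma$ and $K_u$. By induction it commutes with every operator in (7). Replacing $\sigma$ by $\Xi\sigma=e^{-h_u}$ therefore multiplies $\tau_t$ and $\sigma_t$ by $\Xi$, and leaves $O_t$, $V_t$ and $C_t$ exactly unchanged. We make this replacement.

Put $b=w+2\kappa+1=\mathrm{poly}(p)$. A step of (7) now consists of sums, products, a partial trace, exponentials on $[-b,b]$ and inverse square roots on $[e^{-b},2e^b]$. As a function of Hermitian inputs within distance $1/2$ of $(V_t,h_u,K_u)$, it is Lipschitz in operator norm with constant $e^{O(b)}$.

Extend the two scalar functions by constants outside slightly larger intervals and apply Jackson's theorem. By (E1) and (E2), $\mathrm{poly}(e^b,1/\delta)$ uses of $O(b)$-encodings of the inputs give an encoding of $V_{t+1}$ with additional error $\delta$. By (E3), we return its normalization to $O(b)$ at a cost of the same form.

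Likewise we encode the isometry $(\tau_t^{1/2}\sigma_t^{-1/2})^\flat$ and implement it by (E4). Taking $\delta=\gamma^{O(1)}e^{-O(bT)}$ makes the final error at most $\gamma$. The encodings of $h_u$ and $K_u$ are used at most
$$\mathrm{poly}(e^b,1/\delta)^{T+1}=\exp(\mathrm{poly}(p))$$
times.

It remains to supply these two encodings with error $\delta$. The operator $K$ is encoded by conjugating an encoding of $\Gamma$ with the circuit for $\Psi$. The functions $\varphi$ and $\chi_j$ have Lipschitz constants at most $3q$, and only $O(L)$ of the $\chi_j$ are non-zero on $[-L,L]$. Theorem 4 and (E1)–(E3) therefore give $O(b)$-encodings of $h_u$ and $K_u$ in time $\mathrm{poly}(n,\Lambda,d,m,p,1/\delta)$. This cost is paid once per use and is not compounded by the recursion. The remaining gates add an overhead that is polynomial in the numbers of uses and ancillas. $\square$

### C. The training algorithm

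**Theorem 11.** Given $n,\Lambda,d,m$, the layout of the registers and $\epsilon\in(0,1)$, one can construct a list of $(dm/\epsilon)^{O(d^2m^2)}$ query circuits $X\to W$, each of size
$$\mathrm{poly}(n,\Lambda)\,\exp\big(\mathrm{poly}(\log(dm)/\epsilon)\big),$$
with the following property. For every $\Lambda$-encoded $H$, with $\rho=e^{-H}/Z$, and every channel $\Phi:X\to W$, some circuit $\Phi'$ in the list satisfies
$$\|\rho^{\Phi'}_{WY}-\rho^\Phi_{WY}\|_1\le\epsilon,\qquad I(R;W)_{\Phi'}\le I(R;W)_\Phi+\epsilon .$$
The construction takes time polynomial in the total size of the list.

*Proof.* Let $p=\log(2dm)/\epsilon$ and $\gamma=cp^{-4}$ for a small absolute constant $c$. Put $\mu=(1+2\log d)/\gamma$ and $q=\lceil\mu^2/\gamma^2\rceil$. The list consists of the circuits of Lemma 10 for all $u<q$, all $t<T$, and all $\Gamma$ in an operator-norm $\gamma$-net of the Hermitian matrices on $WY$ of norm at most $\mu$. Rounding matrix entries gives a net of the required size.

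Write $\omega(\tau)=(\mathrm{id}_W\otimes\Psi)(\tau)$. By (1), (2) and Lemma 7, any channel $\Theta:X\to W$ with $\tau=C_\Theta\star\sigma$ satisfies
$$\|\rho^\Theta_{WR}-\tau^T\|_1\le2\gamma,\qquad\|\rho^\Theta_{WY}-\omega(\tau)^T\|_1\le3\gamma. \tag{8}$$

Fix $\Phi$, and let $\tau^*=C_\Phi\star\sigma$. The function
$$(\tau,\Gamma)\mapsto-S(W|X)_\tau+\mathrm{Tr}\big[\Gamma(\omega(\tau)-\omega(\tau^*))\big]$$
is continuous, convex in $\tau\in\mathcal T$, and affine in $\Gamma$ on the ball $\|\Gamma\|\le\mu$. Both sets are compact and convex, so it has a saddle point $(\tau^\circ,\Gamma^\circ)$. Comparison with $\tau=\tau^*$ gives
$$-S(W|X)_{\tau^\circ}+\mu\|\omega(\tau^\circ)-\omega(\tau^*)\|_1\le-S(W|X)_{\tau^*}.$$
Since $|S(W|X)|\le\log d$, it follows that
$$S(W|X)_{\tau^\circ}\ge S(W|X)_{\tau^*},\qquad\|\omega(\tau^\circ)-\omega(\tau^*)\|_1\le\gamma. \tag{9}$$
In addition, $\tau^\circ$ minimizes $J^\circ=J_{K^\circ}$ on $\mathcal T$, where $K^\circ=(\mathrm{id}_W\otimes\Psi^\dagger)(\Gamma^\circ)$.

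Choose $\Gamma$ in the net within $\gamma$ of $\Gamma^\circ$, and choose $u$ by Lemma 9. Then $|J_{K_u}-J^\circ|\le9\gamma$ on $\mathcal T$. By Lemma 8, some $t<T$ gives a state $\tau'=C_t\star\sigma$ with
$$J^\circ(\tau')\le J^\circ(\tau^\circ)+O(\gamma).$$

This forces $\tau'$ to be close to $\tau^\circ$. Let $\bar\tau$ be their midpoint. The entropy $S(X)$ is constant on $\mathcal T$, and $J^\circ(\bar\tau)\ge J^\circ(\tau^\circ)$. With $D$ denoting relative entropy, Pinsker's inequality gives
$$\begin{aligned}J^\circ(\tau')-J^\circ(\tau^\circ)&\ge J^\circ(\tau')+J^\circ(\tau^\circ)-2J^\circ(\bar\tau)\\&=D(\tau'\|\bar\tau)+D(\tau^\circ\|\bar\tau)\ge\tfrac14\|\tau'-\tau^\circ\|_1^2 .\end{aligned}$$
Hence $\|\tau'-\tau^\circ\|_1=O(\sqrt\gamma)$.

Let $\Phi'$ be the listed circuit for $(\Gamma,u,t)$. Equations (8) and (9) give $\|\rho^{\Phi'}_{WY}-\rho^\Phi_{WY}\|_1=O(\sqrt\gamma)$. Transposition preserves entropies, so continuity gives
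$$|S(W)_{\Phi'}-S(W)_\Phi|=O(\gamma^{1/4}\log d),\qquad S(W|R)_{\Phi'}\ge S(W|R)_\Phi-O(\gamma^{1/4}\log d).$$
As $I(R;W)=S(W)-S(W|R)$, both claims hold when $c$ is small enough. $\square$

**Corollary 12 (Global training).** Assume thermal access. For any $\beta\in[0,1]$, an algorithm running in time $\mathrm{poly}(n,\Lambda)\exp(\mathrm{poly}(dm/\epsilon))$ outputs, with probability at least $2/3$, a query circuit $\widehat\Phi$ of the size given in Theorem 11 such that
$$\mathcal L_\beta[\widehat\Phi]\le\min_{\Phi:X\to W}\mathcal L_\beta[\Phi]+\epsilon .$$
For any $r\ge0$ it can instead output a circuit with
$$I(R;W)_{\widehat\Phi}\le r+\epsilon,\qquad I(W;Y)_{\widehat\Phi}\ge\max\{I(W;Y)_\Phi:\ I(R;W)_\Phi\le r\}-\epsilon .$$
Both optima range over all channels with output dimension $d$.

*Proof.* Apply Theorem 11 at an accuracy that is a small multiple of $(\epsilon/\log d)^2$. By continuity, every channel is matched by a listed circuit that is worse by at most $\epsilon/4$ in each mutual information. Estimate both mutual informations of every listed circuit within $\epsilon/4$ by Theorem 5, taking medians so that all estimates are correct together.

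For the first claim, return the circuit with the least estimated objective. For the second, maximize the estimated $I(W;Y)$ among the circuits whose estimated $I(R;W)$ is at most $r+\epsilon/2$. $\square$

This search uses no gradients, so barren plateaus do not affect it. For local systems, the oracle for $H$ can also be dispensed with.

**Corollary 13.** Let $H=\sum_a\lambda_aE_a$ on $n$ qubits, where the $E_a$ are known, distinct, non-identity Pauli strings of bounded weight, and each qubit meets a bounded number of them. Suppose that the unknown coefficients satisfy $|\lambda_a|\le\lambda_{\max}$ for a known constant $\lambda_{\max}$. Then Theorems 5 and 6 and Corollary 12 hold with copies of $\rho$ as the only resource and with $\Lambda=O(n)$. The degrees of the polynomials in the running times now depend on these constants.

*Proof.* Bakshi, Liu, Moitra and Tang [23, Theorem 1.1] show that, under these hypotheses, all coefficients can be learned within $\delta$ with high probability, using $\mathrm{poly}(n,1/\delta)$ copies and time.

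Encode $H$ as a uniform linear combination of its terms, with $\lambda_a$ entering through a rotation by the angle $\arccos(\lambda_a/\lambda_{\max})$. The learned coefficients, clipped to $[-\lambda_{\max},\lambda_{\max}]$, give a unitary within $O(\sqrt\delta)$ of the exact one. A circuit with $N$ queries then changes by $O(N\sqrt\delta)$. It suffices to take $\delta$ inverse polynomial in $N$, $\log d$ and $1/\epsilon$. $\square$

## VI. Limits on Computing the QIB Objective

The next result shows that both main features of Theorem 5 are needed, even for diagonal states and a trivial label.

**Proposition 14.** There is a constant $\epsilon_0>0$ for which the following hold.

1. Suppose that we can query a unitary preparing some purification of $\rho$, and its inverse, but have no encoding of $H$. Estimating $I(R;W)$ within $\epsilon_0$ on $n$ qubits needs $2^{\Omega(n)}$ queries in the worst case, even when $d=2$ and $\|H\|=O(1)$.
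2. With thermal access and $\Lambda=O(\log d)$, the same task needs $\Omega(d^{1/5})$ copies and queries in total in the worst case.

*Proof.* (1) Deciding whether $f:[N]\to[N]$ is one-to-one or two-to-one needs $\Omega(N^{1/3})$ queries [24]. Take $N=2^{n-1}$ and permute the domain at random. Let $i$ be uniform, let $b(i)$ be its first bit, and consider the distribution of $(b(i),f(i))$. The entropy of $b(i)$ given $f(i)$ is zero in the first case. In the second it is at least $\frac13\log2$ with high probability.

Let $\rho$ be this distribution mixed with a small constant weight of the uniform distribution. The gap persists by continuity. All probabilities are now $\Theta(1/N)$, so we may take $\|H\|=O(1)$. A purification is prepared with $O(1)$ queries to $f$. If $\Phi$ keeps the first bit, then (6) reads $I(R;W)=\log2+S(W|E)$, and an estimate separates the two cases.

(2) Let $\mathcal S\subset[d]$ have size $v$ or $2v$, where $v=\lceil d^{3/5}\rceil$. Distinguishing these cases needs $\Omega(d^{1/5})$ membership queries and copies of the uniform superposition over $\mathcal S$ in total [25, Theorem 4].

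Let $H$ equal $0$ on $\mathcal S$ and $3\log d$ elsewhere. It is encoded with $O(1)$ membership queries. Its Gibbs state is within $O(d^{-2})$ of the state obtained by measuring the superposition. For the identity channel, $I(R;W)=2\log|\mathcal S|+o(1)$, which separates the two cases. $\square$

## VII. Conclusion

For thermal data with an accessible Hamiltonian, the cost of the quantum information bottleneck is governed by the dimensions of the bottleneck and the label, and by the normalization of the Hamiltonian. The objective and its gradient can be estimated with no spectral assumption. At fixed $d$, $m$ and $\epsilon$, circuits of size polynomial in $n$ and $\Lambda$ perform within $\epsilon$ of arbitrary channels, and a nearly optimal one can be found in polynomial time.

Several questions remain. We do not know whether the size of the trained network can be made polynomial in $1/\epsilon$, or whether gradient descent on $\Gamma$ can replace the exhaustive search. Our guarantee is relative to channels of the same output dimension, and there are sources for which no finite dimension attains the unrestricted optimum [26]. It would also be useful to treat labelled Gibbs states whose free-energy differences are unknown, since this is the usual situation when classifying phases of matter.

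## Appendix A: Proof of Lemma 7

Use the notation of Section III with $\mathcal N=\mathrm{Tr}_Y$ and $k=m$, so that $\rho_X=\Omega/Z$.

**The input state.** Since $\Delta_s\ge0$, equation (5) gives $h\ge h_0\ge-\log(\Omega+e^{-L})$. The trace of the exponential is monotone, and $\dim X\le e^\Lambda Z$. Hence $\mathrm{Tr}\,e^{-h}\le Z(1+e^{\Lambda-L})$. Together with (4), this gives
$$D(\rho_X\|\sigma)=\mathrm{Tr}[\rho_X(h+\log\Omega)]+\log\frac{\mathrm{Tr}\,e^{-h}}{Z}\le2\epsilon .$$
For $\epsilon=\gamma^4/4$, Pinsker's inequality yields $\|\sigma-\rho_X\|_1\le\gamma^2$.

**The label channel.** Now let $\epsilon$ be a new accuracy parameter, with $L$ and $M$ as in (3), and let $Y$ play the role of $W$ in the definition of $\flat$. Put $F_*=e^{-H/2}\Omega^{-1/2}$. The isometry $F_*^\flat$ defines a channel whose conditional state $F_*^\dagger F_*$ satisfies $(F_*^\dagger F_*)\star\rho_X=\rho$. It maps $\xi=\rho_X^{1/2}$ to $\zeta=(\rho^{1/2})^\flat$. Both are unit vectors in Hilbert–Schmidt norm, and $\xi$ represents the purification of $\rho_X$.

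With $c_s=(1+G_s/M)^{-1}$, define
$$F=\frac1\pi\int_{-L}^LG_s^{1/2}c_sA_s^{-1}\,ds,\qquad F_0=\frac1\pi\int_{-L}^LG_s^{1/2}B_s^{-1}\,ds .$$
We claim that
$$\|F^\flat\|\le L/\pi,\qquad\|F^\flat\xi-\zeta\|_2\le\epsilon,\qquad\|(F^\flat)^\dagger\zeta-\xi\|_2\le\epsilon. \tag{10}$$

Since $0\le c_s\le1$, we have
$$\mathrm{Tr}_Y(G_sc_s^2)\le A_s-1,\qquad\mathrm{Tr}_Y\big(G_s(1-c_s)^2\big)\le B_s-A_s .$$
The first bound in (10) follows from $A_s^{-1}(A_s-1)A_s^{-1}\le1/4$.

The identity $\int_{\mathbb R}e^{s/2}(1+e^s)^{-1}ds=\pi$ gives $F_0=F_*(1-\nu(\Omega))$, where
$$0\le\nu(x)\le\tfrac2\pi e^{-L/2}(x^{1/2}+x^{-1/2}).$$
The spectrum of $\Omega$ lies in $[e^{-\Lambda},me^\Lambda]$, so $\|\nu(\Omega)\|\le\epsilon/\pi$. Thus $F_0$ satisfies the last two bounds of (10) with $\epsilon/\pi$ in place of $\epsilon$.

The integrand of $(F_0-F)\xi$ is
$$G_s^{1/2}(1-c_s)B_s^{-1}\xi-G_s^{1/2}c_s\Delta_s\xi .$$
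Because $\Omega B_s^{-2}\le e^{-s}B_s^{-1}\le e^{-s}A_s^{-1}$, Lemma 3 bounds the squared norm of the first term by
$$Z^{-1}e^{-s}\,\mathrm{Tr}[(B_s-A_s)A_s^{-1}]\le m/M .$$
From $0\le\Delta_s\le A_s^{-1}$ we get $\Delta_sA_s\Delta_s\le\Delta_s$. The squared norm of the second term is therefore at most $\mathrm{Tr}(\rho_X\Delta_s)\le m/M$. Hence $\|(F_0-F)\xi\|_2\le(4L/\pi)\sqrt{m/M}=\epsilon/\pi$.

In the other direction,
$$(F_0^\flat-F^\flat)^\dagger\zeta=\frac1{\pi\sqrt Z}\int_{-L}^Le^{-s/2}\big[(1-B_s^{-1})-(1-A_s^{-1})\big]ds=\frac1{\pi\sqrt Z}\int_{-L}^Le^{-s/2}\Delta_s\,ds .$$
Lemma 3 gives $e^{-s}\|\Delta_s\|_2^2\le mZ/M$, so this has norm at most $\epsilon/(2\pi)$. This proves (10).

We now turn $F^\flat$ into a channel. The factor
$$G_s^{1/2}c_s=\tfrac12\sqrt M\,\mathrm{sech}\big(\tfrac12(H-s+\log M)\big)$$
is analytic in a strip of constant width. Thus $F^\flat$ can be encoded at polynomial cost, as in Theorem 4. By (E3) and (10), we obtain an $\alpha$-encoding of some $F'$ with $\|F'-F^\flat\|\le\epsilon$, where $\alpha=O(L)$ and $1/\alpha=\sin(\pi/2r)$ for an odd integer $r=O(L)$.

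By (10), the pair $(\zeta,\xi)$ is an approximate eigenvector of $\alpha^{-1}\left(\begin{smallmatrix}0&F'\\F'^\dagger&0\end{smallmatrix}\right)$, with eigenvalue $1/\alpha$ and residual $O(\epsilon/\alpha)$. The odd polynomial $\sin(r\arcsin x)$ sends $1/\alpha$ to $1$ and is $r^2$-Lipschitz on $[-1,1]$. By the spectral theorem, the operator $F''$ encoded by (E4) satisfies $\|F''\xi-\zeta\|_2=O(L\epsilon)$.

Since $\xi$ and $\zeta$ are unit vectors, the full output of this circuit on the purification is within $O(\sqrt{L\epsilon})$ of $|0\rangle\otimes\zeta$. Let $\Psi$ run the circuit and keep $Y'$. By (1),
$$\|C_\Psi\star\rho_X-\rho\|_1=O(\sqrt{L\epsilon}).$$
This is at most $\gamma$ for some $\epsilon=1/\mathrm{poly}(\Lambda,m,1/\gamma)$. By (2), replacing $\rho_X$ with $\sigma$ adds at most $2\gamma$. $\square$

## Appendix B: Proof of Lemma 8

We have $\|O_t\|\le1$, so $\|V_t\|\le\kappa+\mu\le2\kappa$ by induction. It is immediate that $C_t\ge0$ and $\mathrm{Tr}_WC_t=1$.

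Extend the relative entropy to positive operators by
$$D(a\|b)=\mathrm{Tr}[a(\log a-\log b)]-\mathrm{Tr}\,a+\mathrm{Tr}\,b\ge0 .$$
Let $\widehat J(\tau)=D(\tau\|\tau_0)+\mathrm{Tr}(K\tau)$, where $\tau_0=d^{-1}1_W\otimes\sigma$. On $\mathcal T$ this equals $J_K+\log d$. Let $\tau^*$ minimize $J_K$ on $\mathcal T$, and put
$$D_t=D(\tau^*\|\tau_t),\qquad z_t=\mathrm{Tr}\,\tau_t,\qquad\delta_t=\|\sigma-\sigma_t\|_1,\qquad x_t=\mathrm{Tr}[(\sigma-\sigma_t)O_t].$$
Then $D_0\le2\log d$ and $|z_t-1|\le\delta_t$. Monotonicity under the trace gives
$$D_t\ge z_t-1-\log z_t\ge z_t/2-1. \tag{11}$$
With $\Sigma=\sigma+\sigma_t$, we have $x_t=\|\Sigma^{-1/4}(\sigma-\sigma_t)\Sigma^{-1/4}\|_2^2$. Hölder's inequality gives $\delta_t^2\le x_t\,\mathrm{Tr}\,\Sigma$, and so
$$x_t\ge\frac{\delta_t^2}{2+\delta_t}. \tag{12}$$

**Progress in one step.** The increment $U_t=V_{t+1}-V_t$ has norm at most $4\eta\kappa\le1$. The Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give
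$$z_{t+1}\le z_t+\mathrm{Tr}(\tau_tU_t)+16\eta^2\kappa^2z_t .$$
Since $D_t-D_{t+1}=\mathrm{Tr}(\tau^*U_t)+z_t-z_{t+1}$, we obtain
$$\frac{D_t-D_{t+1}}\eta\ge\kappa x_t-\mathrm{Tr}[(\tau^*-\tau_t)(K+V_t)]-\frac{\gamma z_t}2 .$$
From $V_t=\log\tau_t-\log\tau_0$ it follows that
$$\mathrm{Tr}[(\tau^*-\tau_t)V_t]=D_0-D_t-D(\tau_t\|\tau_0).$$
By (11), $\gamma z_t/2\le D_t+\gamma$. Combining these relations,
$$\frac{D_t-D_{t+1}}\eta\ge\kappa x_t+\widehat J(\tau_t)-\widehat J(\tau^*)-\gamma .$$
The left sides sum over $t<T$ to at most $D_0/\eta\le T\gamma$. Some $t<T$ therefore satisfies
$$\kappa x_t+\widehat J(\tau_t)\le\widehat J(\tau^*)+2\gamma. \tag{13}$$

**The marginal is nearly correct.** We have $\widehat J(\tau_t)\ge-\mu(1+\delta_t)$ and $\widehat J(\tau^*)\le2\log d+\mu$. Since $\mu\ge1+\log d$, equations (12) and (13) give
$$\frac{\kappa\delta_t^2}{2+\delta_t}\le2\mu(2+\delta_t).$$
Thus $\delta_t/(2+\delta_t)\le\frac12(\gamma/\mu)^4$, and $\delta_t\le2(\gamma/\mu)^4$.

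**Rounding to a channel.** Let $\widetilde\tau=\tau_t/z_t$. Then
$$D(\tau_t\|\tau_0)\ge z_tD(\widetilde\tau\|\tau_0)\ge z_t\big(\log d-S(W|X)_{\widetilde\tau}\big).$$
Consequently $\widehat J(\tau_t)\ge J_K(\widetilde\tau)+\log d-O(\mu\delta_t)$, and (13) gives $J_K(\widetilde\tau)\le J_K(\tau^*)+O(\gamma)$.

Finally, $\widetilde\tau=C_t\star(\sigma_t/z_t)$ and $\|\sigma_t/z_t-\sigma\|_1\le2\delta_t$. By (2), $\|\widetilde\tau-C_t\star\sigma\|_1\le4(\gamma/\mu)^2$. By continuity and $\|K\|\le\mu$, the values of $J_K$ on these two states differ by $O(\gamma)$. $\square$
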